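# Infinitely many closed stationary curves for the average distance functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study closed curves which solve the Euler equation of the average distance functional with length penalization $\lambda$. We prove that every bounded convex domain of $\mathbb R^n$ contains infinitely many of them, with pairwise different energies, as soon as $\lambda$ is below an explicit threshold. For the ball the threshold is optimal: from it onwards there is no such curve at all.

**AMS Subject Classification:** 49Q10, 58E05 (primary); 49K10, 49Q20 (secondary)

**Keywords:** average distance functional, stationary point, closed curve, min-max, Morse index

## 1. Introduction

This paper deals with the *average distance functional*
$$
\mathcal F(\Sigma):=\int_\Omega \operatorname{dist}(x,\Sigma)\,dx+\lambda\mathcal H^1(\Sigma),\tag{1.1}
$$
where $\Omega\subset\mathbb R^n$, $n\ge2$, is open, bounded and convex, $\lambda>0$, and $\Sigma$ is compact and connected. One may think of $\Sigma$ as a transport network serving a uniformly populated region. The two terms are then the cost of reaching the network and the cost of building it.

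The minimizers of (1.1) and of its constrained version have been studied at length (see e.g. Buttazzo, Oudet, Stepanov, 2002, Paolini, Stepanov, 2004, Lu, Slepčev, 2013, Slepčev, 2014, O'Brien, Kobayashi, Kim, 2025, and the survey Lemenant, 2011). In particular, they contain no loops. Much less is known about the *stationary* sets introduced by Buttazzo, Mainini, Stepanov (2009). These authors noticed that a stationary set may be a loop: the unit disc contains a stationary concentric circle exactly when $\lambda<1/2$. In their other examples the domain is built to fit a prescribed set.

We ask whether this loop is an accident of symmetry, and whether it is alone. *How many closed stationary curves does a given domain contain?* We will show that there are infinitely many whenever $\lambda<\lambda_\Omega$, an explicit positive number (Theorem 2.2). For the unit disc $\lambda_\Omega=1/2$, and there is no closed stationary curve for $\lambda\ge1/2$. Thus infinitely many other curves appear at the same moment as the circle. The same alternative, none or infinitely many, holds for balls in every dimension. In a general convex planar domain there are infinitely many such curves if $\lambda<|\Omega|/2\pi$ and none if $\lambda\ge|\Omega|/4$, and both constants are optimal.

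The curves arise as follows. An optimal path, run forth and back, is a degenerate closed curve. Pulling its two copies apart costs length at second order but reduces the average distance at first order, and this can be done in infinitely many independent ways. This is the geometry of the theorem of Clark (1972) on even functionals, with the reversal of the parametrization as the symmetry.

The main difficulty is that a critical parametrized curve may cover some arc more than once. Since (1.1) counts that arc only once, the image need not be stationary. Most of the paper is devoted to excluding this by means of a bound on the Morse index.

Some of our tools are borrowed. The regularization of the distance is a variant of the elastic net of Durbin, Willshaw (1987). Index bounds for min-max critical points are classical (see Lazer, Solimini, 1988). The idea of using them to rule out multiplicity in a singular limit comes from the theory of minimal surfaces (see Chodosh, Mantoulidis, 2020), although the mechanism here is different.

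The closest earlier results concern principal curves. For the squared distance without length penalization, Duchamp, Stuetzle (1996) found oscillating critical curves in rectangles and annuli. *Minimizers* among parametrized curves have finite total curvature and, in the plane and for the squared distance, no multiple points (Lu, Slepčev, 2016, and, for closed curves as well, Delattre, Fischer, 2020). Those proofs use minimality and do not apply to saddle points. We know of no earlier multiplicity result for stationary sets of (1.1).

In the last section we show that, for fixed data, the number of loops of a stationary set can be arbitrarily large.

## 2. Closed stationary curves

For a compact set $\Sigma$ we write $d:=\operatorname{dist}(\cdot,\Sigma)$ and denote by $\pi$ the projection to $\Sigma$, which is uniquely defined a.e. At the points outside $\Sigma$ where it is unique, $\nabla d(x)=(x-\pi(x))/d(x)$. Following Buttazzo, Mainini, Stepanov (2009), a compact connected set $\Sigma\subset\Omega$ of finite length is *stationary* if
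$$
\lambda\int_\Sigma \operatorname{div}^\Sigma X\,d\mathcal H^1=\int_\Omega X(\pi(x))\cdot\nabla d(x)\,dx
\qquad\text{for all }X\in C_0^\infty(\mathbb R^n;\mathbb R^n).\tag{2.1}
$$

We set $\mathbb T:=\mathbb R/\mathbb Z$ and let $\omega_k$ be the volume of the unit ball of $\mathbb R^k$. For a curve $\gamma$ we denote by $\ell(\gamma)$ its length counted with multiplicity, by $d_\gamma$ the distance from its image, and we put $D(\gamma):=\int_\Omega d_\gamma\,dx$. A covering by balls gives
$$
|\{x\in\Omega:\ d_\gamma(x)\le s\}|\le C\min\{s^{n-1},1\},\tag{2.2}
$$
where $C$ depends only on $\Omega$ and on an upper bound for $\ell(\gamma)$.

**Definition 2.1.** A *closed stationary curve* is a stationary set $\Sigma=\gamma(\mathbb T)$, where $\gamma:\mathbb T\to\Omega$ is Lipschitz and nonconstant, and $\ell(\gamma)=\mathcal H^1(\Sigma)$.

Self-intersections are thus allowed, but only on a set of zero length. Such a set always contains a loop, that is, a homeomorphic image of $S^1$. Indeed, two distinct points of $\Sigma$ split $\gamma$ into two paths, each containing an arc which joins these points. If there were no loop, the two arcs would coincide, and this arc would be covered twice.

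Let $x_0$ minimize $y\mapsto\int_\Omega|x-y|\,dx$, let $D_0$ be the minimum value, and define
$$
\lambda_\Omega:=\frac14\max_{|v|=1}\int_\Omega\frac{|v\cdot(x-x_0)|}{|x-x_0|}\,dx,
$$
$$
m:=\min\big\{D(\beta)+2\lambda\ell(\beta)\ :\ \beta:[0,1]\to\mathbb R^n\text{ Lipschitz}\big\}.
$$
The latter minimum exists by the Ascoli–Arzelà theorem. Our main result is the following.

**Theorem 2.2.** *Let $\Omega\subset\mathbb R^n$, $n\geq 2$, be open, bounded and convex, and let $0<\lambda<\lambda_\Omega$. Then there are closed stationary curves $\Sigma_1,\Sigma_2,\dots$ in $\Omega$, of finite total curvature, such that*
$$
\mathcal F(\Sigma_1)<\mathcal F(\Sigma_2)<\dots,\qquad \lim_{k\to\infty}\mathcal F(\Sigma_k)=m .
$$

The proof occupies Sections 3–5. We first show that a restriction on $\lambda$ is necessary.

**Proposition 2.3.** *If $\Omega$ contains a closed stationary curve, then $\lambda<|\Omega|/4$. If moreover $\Omega$ is the unit ball, then $\lambda<\lambda_\Omega=\omega_{n-1}/2n$.*

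*Proof.* Let $\Sigma=\gamma(\mathbb T)$ have length $L$. Let $c$ be the midpoint of two points dividing $\gamma$ into parts of equal length, so that $\Sigma\subset\overline B_{L/4}(c)$. Choosing $X(y)=y-c$ near $\Sigma$ in (2.1), we get
$$
\lambda L=\int_\Omega(\pi(x)-c)\cdot\nabla d\,dx\le |\Omega|L/4 .
$$
Equality would force $x-c=(L/4+d(x))\nabla d(x)$ for a.e. $x\in\Omega$. This is impossible because $\Omega$ meets $B_{L/4}(c)$.

Let now $\Omega=B_1(0)$. The value of $\lambda_\Omega$ follows from $\int_{S^{n-1}}|v\cdot \mathbf e_1|\,dv=2\omega_{n-1}$. Taking $X(y)=y$ and using $\pi(x)=x-d\nabla d$, we obtain
$$
\lambda L=\int_\Omega(x\cdot\nabla d-d)\,dx=\int_{S^{n-1}}\Big(d(v)-(n+1)\int_0^1d(sv)s^{n-1}ds\Big)dv .
$$
We have $d(sv)\ge d(v)-1+s$. This is not an identity, since otherwise $d(x)=d(0)+|x|$ could vanish only at the origin. Therefore
$$
\lambda L<\frac1n\int_{S^{n-1}}(1-d(v))\,dv\le\frac1n\int_{S^{n-1}}\max_{y\in\Sigma}y\cdot v\,dv .
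$$
As $\gamma$ is closed, the width of $\Sigma$ in the direction $v$ is at most $\frac12\int_{\mathbb T}|\gamma'\cdot v|\,dt$. Hence the last integral over the sphere is at most $\omega_{n-1}L/2$. ∎

**Remark 2.4.** For $n=2$, averaging over $v$ gives $\lambda_\Omega\ge|\Omega|/2\pi$, with equality for the disc. For thin rectangles $\lambda_\Omega/|\Omega|\to1/4$. This yields the two planar bounds in the Introduction, and shows that neither constant can be improved.

## 3. Critical points of a regularized functional

For $\gamma\in H^1:=H^1(\mathbb T;\mathbb R^n)$ and $0<\varepsilon<1/2$ we set
$$
r(x,t):=\sqrt{|x-\gamma(t)|^2+\varepsilon^2},\qquad u(x):=-\varepsilon\log\int_{\mathbb T}e^{-r(x,t)/\varepsilon}dt,
$$
$$
\mathcal F_\varepsilon(\gamma):=\int_\Omega u\,dx+\lambda\|\gamma'\|,
$$
where $\|\cdot\|$ is the $L^2$ norm. This functional is smooth away from the constant curves. We also put
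$$
w:=\nabla_xr=\frac{x-\gamma(t)}{r},\qquad p(x,t):=e^{(u(x)-r(x,t))/\varepsilon}.
$$
Always $u\ge d_\gamma$. If $\gamma$ is Lipschitz, integration over an interval of length $\varepsilon$ around a nearest parameter gives
$$
u\le d_\gamma+C\varepsilon|\log\varepsilon|,\qquad p\le\frac C\varepsilon\,e^{-(r-d_\gamma)/\varepsilon},\tag{3.1}
$$
with $C$ depending only on the Lipschitz constant. Comparing $\gamma$ with the point $\gamma(0)$, we also get
$$
\mathcal F_\varepsilon(\gamma)\ge D_0-|\Omega|\,\|\gamma'\|.\tag{3.2}
$$

For each $x$, the measure $p(x,t)\,dt$ is a probability on $\mathbb T$, and $\mathbb E$ will denote the corresponding average. A tilde indicates evaluation at an independent copy $\tilde t$ of $t$. Thus $\operatorname{Cov}(f,g)=\frac12\mathbb E[(f-\tilde f)(g-\tilde g)]$. Differentiation with respect to $x_\alpha$ gives
$$
\partial_\alpha\mathbb E[f]=\mathbb E[\partial_\alpha f]-\frac1\varepsilon\operatorname{Cov}(f,w_\alpha).\tag{3.3}
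$$
A critical point of $\mathcal F_\varepsilon$ is a nonconstant solution of
$$
-\frac{\lambda}{\|\gamma'\|}\gamma''(t)=\int_\Omega w(x,t)\,p(x,t)\,dx .\tag{3.4}
$$
The second differential of $\mathcal F_\varepsilon$ is
$$
\begin{aligned}
Q(\xi,\eta)={}&\frac{\lambda}{\|\gamma'\|}\Big(\int\xi'\cdot\eta'-\frac{\int\gamma'\cdot\xi'\int\gamma'\cdot\eta'}{\|\gamma'\|^2}\Big)\\
&+\int_\Omega\Big(\mathbb E[\nabla_x^2r(\xi,\eta)]-\frac1\varepsilon\operatorname{Cov}(w\cdot\xi,w\cdot\eta)\Big)dx ,
\end{aligned}\tag{3.5}
$$
where $\nabla^2_xr=(I-w\otimes w)/r$. The *index* of a critical point is the maximal dimension of a subspace on which $Q$ is negative definite.

**Proposition 3.1.** *Let $\lambda<\lambda_\Omega$, let $q\geq1$ be an integer, and put $a_q:=m-|\Omega|m/(\lambda\sqrt{2q})$. Then $m<D_0$, and there is $b_q<m$ such that, for all small $\varepsilon$, the functional $\mathcal F_\varepsilon$ has a critical point with value in $[a_q,b_q]$ and index at most $nq$.*

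*Proof.* Let $v$ be optimal in the definition of $\lambda_\Omega$. The segment with endpoints $x_0\pm sv$ gives $m\le D_0-4(\lambda_\Omega-\lambda)s+o(s)$, so $m<D_0$.

Put $k:=nq$ and $(\iota\gamma)(t):=\gamma(-t)$. The functional $\mathcal F_\varepsilon$ is invariant under $\iota$. A curve with $\iota\gamma=\gamma$ is a path run twice, so
$$
\mathcal F_\varepsilon(\gamma)\ge D(\gamma)+\lambda\|\gamma'\|\ge m\qquad\text{if }\iota\gamma=\gamma.\tag{3.6}
$$
We call a continuous map $S^k\ni z\mapsto\gamma_z\in H^1$ a *symmetric family* if $\gamma_{-z}=\iota\gamma_z$.

*Step 1: a symmetric family below $m$.* Take a path realizing $m$. It is nonconstant because $m<D_0$, and by projecting we may assume that it lies in $\overline\Omega$. Running it forth and back at constant speed, we get $\beta\in H^1$ with $\iota\beta=\beta$ and $D(\beta)+\lambda\|\beta'\|=m$. In this step $d$ and $\pi$ refer to $\beta(\mathbb T)$.

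Choose distinct points $y_0,\dots,y_k\in\beta(\mathbb T)\setminus\{\beta(0),\beta(1/2)\}$. Choose smooth cutoff functions $\zeta_i$, equal to $1$ near $y_i$, with disjoint supports which avoid $\beta(0)$ and $\beta(1/2)$. Since $\zeta_i(\pi(x))=1$ for $x$ near $y_i$, there are unit vectors $v_i$ with
$$
c_i:=\int_\Omega|\zeta_i(\pi(x))\,v_i\cdot\nabla d|\,dx>0 .
$$
For $z\in S^k$ let $X_z:=\sum z_i\zeta_iv_i$. Define $\gamma_z:=\beta+sX_z\circ\beta$ on $[0,1/2]$ and $\gamma_z:=\beta-sX_z\circ\beta$ on $[-1/2,0]$. This is a symmetric family.

Even and odd functions are orthogonal, so $\|\gamma_z'\|=\|\beta'\|+O(s^2)$. The image of $\gamma_z$ contains both points $\pi(x)\pm sX_z(\pi(x))$, whence
$$
d_{\gamma_z}\le d-s|X_z(\pi)\cdot\nabla d|+C\min\{s,s^2/d\}.
$$
Thus $D(\gamma_z)\le D(\beta)-s\sum c_i|z_i|+o(s)$, uniformly in $z$. For a small fixed $s>0$ we obtain
$$
\max_z\big(D(\gamma_z)+\lambda\|\gamma'_z\|\big)<m .
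$$
This inequality and the symmetry persist when each $\gamma_z$ is replaced by its Fourier sum of a large fixed degree $M_0$. By (3.1) there is then $b_q<m$ such that $\max_z\mathcal F_\varepsilon(\gamma_z)<b_q$ for all small $\varepsilon$. We fix such an $\varepsilon$.

*Step 2: every symmetric family satisfies $\max_z\mathcal F_\varepsilon(\gamma_z)\ge a_q$.* Write $\gamma_z=\gamma_z^++\gamma_z^-$ with $\iota\gamma_z^\pm=\pm\gamma_z^\pm$. The map $z\mapsto(\gamma^-_z(i/q))_{i=1}^q\in\mathbb R^{k}$ is odd, so it vanishes at some $z$ by the Borsuk–Ulam theorem.

We may suppose $\mathcal F_\varepsilon(\gamma_z)\le m$. Then $\|(\gamma_z^\pm)'\|\le\|\gamma_z'\|\le m/\lambda$, and hence $|\gamma_z^-|\le m/(\lambda\sqrt{2q})$. By (3.6),
$$
\mathcal F_\varepsilon(\gamma_z)\ge D(\gamma_z^+)+\lambda\|(\gamma^+_z)'\|-|\Omega|\max|\gamma_z^-|\ge a_q .
$$

*Step 3: the critical point.* For $M\ge M_0$, let $W$ be the set of trigonometric polynomials of degree at most $M$ with $\mathcal F_\varepsilon<m$. It is bounded and open in this finite-dimensional space, and $\iota$ acts freely on it by (3.6). So $W/\iota$ is a manifold on which $\mathcal F_\varepsilon$ is smooth, with compact sublevel sets at all levels below $m$.

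For small $\delta>0$, let $f$ be a Morse function on $W/\iota$ within $\delta$ of $\mathcal F_\varepsilon$ in $C^2$. Take regular values $a\in(a_q-3\delta,a_q-2\delta)$ and $b\le b_q$ of $f$ such that the family of Step 1 lies in $\{f\le b\}$.

Suppose that all critical points of $f$ with values in $[a,b]$ have index greater than $k$. Then, up to homotopy, $\{f\le b\}$ is obtained from $\{f\le a\}$ by attaching cells of dimension greater than $k$ (Milnor, 1963, §3). Hence the map $\mathbb{RP}^k\to\{f\le b\}$ induced by our family is homotopic to a map into $\{f\le a\}$. Lifting the homotopy to the double cover $W$ gives a symmetric family on which $\mathcal F_\varepsilon<a_q$, contrary to Step 2.

Letting $\delta\to0$, we find a critical point $\gamma_M$ of $\mathcal F_\varepsilon|_W$ with value in $[a_q,b_q]$ and index at most $k$. These curves are bounded in $H^1$, and $\|\gamma_M'\|$ is bounded away from zero by (3.2). They solve (3.4) with the right-hand side replaced by its Fourier sum, so they are bounded in $H^2$.

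A subsequence therefore converges in $H^1$ to a critical point of $\mathcal F_\varepsilon$ with value in $[a_q,b_q]$. If its form $Q$ were negative definite on a space of dimension $k+1$, this space could be taken to consist of trigonometric polynomials. Then $\gamma_M$ would have index greater than $k$ for large $M$, which is false. ∎

## 4. Passage to the limit

In this section and in the next one, $\gamma_j$ is a critical point of $\mathcal F_{\varepsilon_j}$, where
$$
\varepsilon_j\to0,\qquad\sup_j\mathcal F_{\varepsilon_j}(\gamma_j)<D_0 .\tag{4.1}
$$
We write $d_j:=d_{\gamma_j}$ and denote the form (3.5) at $\gamma_j$ by $Q_j$. We omit the index $j$ in $\varepsilon,r,w,p,\mathbb E$. The positive constants $c,C$ do not depend on $j$.

**Proposition 4.1.** *Along a subsequence, $\gamma_j\to\gamma$ uniformly, $\gamma_j'\to\gamma'$ a.e. and boundedly, and $|\gamma_j''|\,dt$ converges weakly to a finite measure $\nu\ge|\gamma''|$. The curve $\gamma$ has constant speed $L>0$, its image $\Sigma$ is contained in $\Omega$, and*
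$$
\mathcal F_{\varepsilon_j}(\gamma_j)\to D(\gamma)+\lambda L .
$$
*Moreover, $p\,dx\,dt$ converges weakly to a measure $\Pi$ on $\overline\Omega\times\mathbb T$, whose first marginal is the Lebesgue measure on $\Omega$. One has $\gamma(t)=\pi(x)$ for $\Pi$-a.e. $(x,t)$, and*
$$
-\frac\lambda L\gamma''(J)=\int_{\Omega\times J}\nabla d(x)\,d\Pi\qquad\text{for every Borel set }J\subset\mathbb T.\tag{4.2}
$$
*If $\mathcal H^1(\Sigma)=L$, then $\Sigma$ is a closed stationary curve.*

*Proof.* The curves are bounded in $H^1$, and $\|\gamma_j'\|\ge c$ by (3.2). From (3.4) we get $\int|\gamma_j''|\le\|\gamma_j'\||\Omega|/\lambda$, which gives the convergence of the curves.

Since $\varepsilon\,\partial_tp=p\,w\cdot\gamma_j'$, equation (3.4) shows that
$$
\frac{\lambda|\gamma_j'(t)|^2}{2\|\gamma_j'\|}+\varepsilon\int_\Omega p(x,t)\,dx
$$
does not depend on $t$. The second term has $L^1$ norm $\varepsilon|\Omega|$. Hence $|\gamma'|$ equals the constant $L=\lim\|\gamma_j'\|$, and the energies converge by (3.1).

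Again by (3.1), any weak limit $\Pi$ is concentrated on $\{|x-\gamma(t)|=d(x)\}$. The bounded functions $w$ converge to $(x-\gamma(t))/|x-\gamma(t)|$ locally uniformly for $x$ outside the null set $\Sigma$. So (3.4) yields (4.2).

Suppose that $\Sigma\not\subset\Omega$. By convexity there is a unit vector $v$ with $h:=\max\gamma\cdot v\ge\sup_{x\in\Omega}x\cdot v$. The function $g:=h-\gamma\cdot v\ge0$ vanishes at some $t_0$, so $g'(t_0-)\le0$. Also $v\cdot\nabla d(x)\le\min\{1,g(t)/d(x)\}$ for $\Pi$-a.e. $(x,t)$. Put $G(t):=\max_{[t_0,t]}g$. For a.e. $t\in(t_0,t_0+1)$, (4.2) and (2.2) give
$$
g'(t)\le g''([t_0,t])\le C\int_\Omega\min\Big\{1,\frac{G(t)}{d(x)}\Big\}dx\le CG(t)\big(1+|\log G(t)|\big).
$$
The same bound holds for $G'$, so $G\equiv0$ by Osgood's criterion. Then $v\cdot\nabla d<0$ a.e. in $\Omega$, which contradicts (4.2) with $J=\mathbb T$.

Finally, integrating $X\circ\gamma$ against (4.2), we obtain
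$$
\frac\lambda L\int_{\mathbb T}\gamma'\cdot(X\circ\gamma)'\,dt=\int_\Omega X(\pi(x))\cdot\nabla d\,dx .
$$
If $\mathcal H^1(\Sigma)=L$, this is (2.1) by the area formula. ∎

The next estimate shows that distant parts of the curve have a bounded interaction in the second variation. We denote by $\hat w:=(w,\varepsilon/r)$ the unit vector of $\mathbb R^{n+1}$ in the direction of $(x-\gamma_j(t),\varepsilon)$.

**Proposition 4.2.** *One has*
$$
\int_\Omega\mathbb E\big[(r+\tilde r)|\hat w-\tilde{\hat w}|^2+|\gamma_j-\tilde\gamma_j|^2\big]dx\le C\varepsilon.\tag{4.3}
$$
*Consequently, if $\xi_j,\eta_j$ are bounded in $W^{1,\infty}$ and the sets $\gamma_j(\operatorname{supp}\xi_j)$ and $\gamma_j(\operatorname{supp}\eta_j)$ are at distance at least $c$, then $|Q_j(\xi_j,\eta_j)|\le C$.*

*Proof.* We have $(\tilde\gamma_j-\gamma_j,0)=r\hat w-\tilde r\tilde{\hat w}$. Therefore (3.3) gives
$$
\operatorname{div}\mathbb E[\gamma_j]=\frac1{2\varepsilon}\mathbb E[(\tilde\gamma_j-\gamma_j)\cdot(w-\tilde w)]=\frac1{4\varepsilon}\mathbb E\big[(r+\tilde r)|\hat w-\tilde{\hat w}|^2\big].
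$$
The field $\mathbb E[\gamma_j]$ is bounded, so the divergence theorem controls the first term in (4.3). For the second term, note that
$$
|\gamma_j-\tilde\gamma_j|^2=(r-\tilde r)^2+r\tilde r|\hat w-\tilde{\hat w}|^2 .
$$
By (3.1) the event $r-d_j>3\varepsilon|\log\varepsilon|$ has probability at most $C\varepsilon^2$. Hence $\mathbb E[(r-\tilde r)^2]\le C\varepsilon^2\log^2\varepsilon\le C\varepsilon$, and (4.3) follows.

For $\xi_j,\eta_j$ as in the statement, the first line of (3.5) is bounded and the term with $\nabla^2_xr$ vanishes. The remaining term is controlled by
$$
|\operatorname{Cov}(w\cdot\xi_j,w\cdot\eta_j)|=\big|\mathbb E[(w\cdot\xi_j)(\tilde w\cdot\tilde\eta_j)]\big|\le C\,\mathbb E|\gamma_j-\tilde\gamma_j|^2 .\qquad∎
$$

## 5. Absence of multiple arcs

We keep the subsequence of Proposition 4.1. Let $\Sigma^*$ be the set of points $y\in\Sigma$ with the following properties:

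- the set $\gamma^{-1}(y)$ is finite;
- $\sup_{s>0}\nu([t-s,t+s])/s<\infty$ for each $t\in\gamma^{-1}(y)$;
- the vectors $\gamma'(t)$, $t\in\gamma^{-1}(y)$, are all parallel to one unit vector $\tau(y)$.

By the area formula, the differentiation theorem for measures and the a.e. uniqueness of the approximate tangent line, $\mathcal H^1(\Sigma\setminus\Sigma^*)=0$.

If $y\in\Sigma^*$ and $y'\in\Sigma$, the component of $y'-y$ normal to $\tau(y)$ is at most $C(y)|y'-y|^2$. Hence there is $\rho(y)>0$ such that
$$
d(y+z)=|z|\qquad\text{whenever }z\perp\tau(y),\ |z|\le\rho(y).\tag{5.1}
$$

Let $\Sigma^{\rm mult}$ be the set of points of $\Sigma^*$ with at least two preimages. A point of $\Sigma^{\rm mult}$ will be called *essential* if each of its neighborhoods meets $\Sigma^{\rm mult}$ in a set of positive length. If $\mathcal H^1(\Sigma)<L$, there are infinitely many essential points.

Fix an essential point, and choose coordinates in which it is the origin and its tangent is $\mathbf e_1$. Let $t_1,\dots,t_N$ be its preimages. They are not atoms of $\nu$, so they are the centers of disjoint closed intervals $I_1,\dots,I_N$ such that, for large $j$,
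$$
|\gamma_j'\mp L\mathbf e_1|\le L/100\quad\text{on }I_i,
$$
with a sign depending only on $i$. Take any $R>0$ so small that $B_{10R}\subset\Omega$ and that, for large $j$, $|\gamma_j|>10R$ outside the interiors of these intervals.

We call $\gamma_j(I_i)$, and likewise $\gamma(I_i)$, the $i$-th *strand*. It is a graph of slope at most $1/50$ over an interval of the first axis containing $[-3R,3R]$. Finally, we take $\zeta\in C_0^\infty(B_{2R})$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_R$, and we set
$$
\theta_i:=(\zeta\circ\gamma_j)\,\mathbf 1_{I_i}.
$$
The variation $\theta_i\mathbf e_\alpha$ moves one strand and leaves the others in place.

**Proposition 5.1.** *At every essential point,*
$$
\min_{i,\alpha}\,Q_j(\theta_i\mathbf e_\alpha,\theta_i\mathbf e_\alpha)\to-\infty\qquad\text{as }j\to\infty.
$$

*Proof.* Suppose that all these numbers stay above $-C$ along a subsequence. We will show that the mass projected to a multiple point then goes entirely to one strand or, in the plane, that each side goes entirely to one strand. We will then exclude both possibilities. We pass to further subsequences without notice.

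*Step 1. For $\theta=\theta_i$ one has*
$$
\int_\Omega\mathbb E[(\theta-\tilde\theta)^2]\,dx\le C\varepsilon.\tag{5.2}
$$
Applying (3.3) to $f=\theta^2w_\alpha$, we obtain the identity
$$
\mathbb E[\theta^2\partial_\alpha w_\alpha]-\frac1\varepsilon\operatorname{Cov}(\theta w_\alpha,\theta w_\alpha)
=\partial_\alpha\mathbb E[\theta^2w_\alpha]-\frac1{2\varepsilon}\mathbb E[w_\alpha\tilde w_\alpha(\theta-\tilde\theta)^2].
$$
The left-hand side is the integrand in (3.5) for $\xi=\eta=\theta\mathbf e_\alpha$. The first line of (3.5) is bounded, and so is the integral of $\partial_\alpha\mathbb E[\theta^2w_\alpha]$. Summing over $\alpha$, we deduce from our assumption that
$$
\int_\Omega\mathbb E[w\cdot\tilde w\,(\theta-\tilde\theta)^2]\,dx\le C\varepsilon .
$$
Let $\chi$ be the indicator of the event $w\cdot\tilde w\le1/2$. Since $1\le2w\cdot\tilde w+3\chi$, it suffices to bound $\int_\Omega\mathbb E[\chi(\theta-\tilde\theta)^2]\,dx$ by $C\varepsilon$.

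If $x\notin B_{3R}$ and $\theta\ne\tilde\theta$, then $\max\{r,\tilde r\}\ge R$. If also $\chi=1$, then $\hat w\cdot\tilde{\hat w}\le1/2+\varepsilon/R\le3/4$. So the integral over $\Omega\setminus B_{3R}$ is controlled by (4.3), and it remains to prove
$$
\int_{B_{3R}}\mathbb E[\chi]\,dx\le C\varepsilon.\tag{5.3}
$$

Let first $n\ge3$. Then $\int_\Omega\mathbb E[1/r]\le\int_\Omega1/d_j\le C$ by (2.2). By (3.3),
$$
\operatorname{div}\mathbb E[w]\le n\,\mathbb E[1/r]-\frac1{2\varepsilon}\mathbb E|w-\tilde w|^2 ,
$$
so that $\int_\Omega\mathbb E|w-\tilde w|^2\le C\varepsilon$. Now (5.3) follows from
$$
\chi\le2(1-w\cdot\tilde w)=|w-\tilde w|^2+\frac{\varepsilon^2}{r^2}+\frac{\varepsilon^2}{\tilde r^2}\le|w-\tilde w|^2+\frac\varepsilon r+\frac\varepsilon{\tilde r}.
$$

Let now $n=2$, where $1/d_j$ is not integrable. We claim that if $x\in B_{3R}$ and $|w_2(x,t)|\le0.9$, then $d_j(x)\le0.92\,r(x,t)$. For $t\in I_i$, the point of the $i$-th strand with abscissa $x_1$ is within $0.9r+r/50$ of $x$. For $t\notin\bigcup I_i$, we have $r\ge7R$ and $d_j\le4R$. This proves the claim, and (3.1) gives
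$$
\int_{B_{3R}}\mathbb E[\mathbf 1_{\{|w_2|\le0.9\}}]\,dx\le\frac C\varepsilon\int_{\mathbb T}\int_{\mathbb R^2}e^{-0.08|x-\gamma_j(t)|/\varepsilon}dx\,dt\le C\varepsilon.\tag{5.4}
$$
Take a smooth nondecreasing function $h$ with $h(s)=\pm1$ for $\pm s\ge0.9$. Apply (3.3) to $f=h(w_2)$ with $\alpha=2$, and integrate over $B_{3R}$. Since $0\le\partial_2w_2\le1/\varepsilon$, (5.4) yields
$$
\int_{B_{3R}}\mathbb E\big[(h(w_2)-h(\tilde w_2))(w_2-\tilde w_2)\big]dx\le C\varepsilon.\tag{5.5}
$$
If $\chi=1$ and both $|w_2|$ and $|\tilde w_2|$ exceed $0.9$, then $w_2$ and $\tilde w_2$ have opposite signs, since otherwise $w\cdot\tilde w\ge0.81-0.19>1/2$. Thus (5.4) and (5.5) imply (5.3).

*Step 2. The strands partition the mass.* Let $U$ be the open set of those $x\in\Omega$ whose nearest points in $\Sigma$ all lie in $B_R$, and put
$$
P_i(x):=\int_{I_i}p(x,t)\,dt .
$$
On a compact set $K\subset U$, the event $\gamma_j(t)\notin B_R$ has exponentially small probability by (3.1). Hence $\sum_iP_i\to1$ on $K$, and (5.2) gives
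$$
\int_KP_i(1-P_i)\,dx\le C\varepsilon .
$$
By (3.3),
$$
\nabla P_i=-\frac1\varepsilon\,\mathbb E\big[\mathbf 1_{\{t\in I_i,\ \tilde t\notin I_i\}}(w-\tilde w)\big],\tag{5.6}
$$
so $|\nabla P_i|\le2P_i(1-P_i)/\varepsilon$. Thus the $P_i$ are bounded in $BV_{\rm loc}(U)$, and we may assume that they converge a.e. The limits take only the values $0$ and $1$. The disjoint Borel sets
$$
A_i:=\{x\in U:\ P_i(x)\to1\}
$$
therefore cover almost all of $U$. By (3.1), if $x\in A_i$ has a unique projection, then $\pi(x)\in\gamma(I_i)$.

Suppose now that the compact set $K\subset U\setminus\Sigma$ consists of points with a unique projection, and let $\delta>0$. By compactness there is $c_\delta>0$ such that, for large $j$ and $x\in K$, the inequality $|w-\nabla d(x)|>\delta$ implies $r-d_j\ge c_\delta$. From (5.6) and (3.1) we get $|\nabla P_i|\le2\delta P_i(1-P_i)/\varepsilon+o(1)$ uniformly on $K$. Since $\delta$ is arbitrary,
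$$
\int_K|\nabla P_i|\,dx\to0.\tag{5.7}
$$

*Step 3. The partition does not cut the fibers of the projection.* Since our point is essential, there is a compact set $Y\subset\Sigma^{\rm mult}\cap B_R$ of positive length with the following two properties. All its points lie on exactly the same strands, at least two in number, and (5.1) holds on $Y$ with a common radius $\rho$.

For $y\in Y$ and $0<s<1$ put
$$
V_y:=\{x\in\overline\Omega:\ |x-y|=d(x)\},\qquad V^s_y:=y+s(V_y-y).
$$
The fiber $V_y$ is a compact convex subset of the hyperplane $y+\tau(y)^\perp$, with $y$ in its relative interior. The points of $V_y^s$ belong to $U$ and have $y$ as their unique projection.

If $y,y'$ are nearest points of a compact set to $y+z$ and $y'+z'$ respectively, then $(y-y')\cdot(y+z-y'-z')\ge0$. Consequently
$$
(y-y')\cdot(z-z')\ge-|y-y'|^2,\qquad(1-s)|y-y'|\le|(y+sz)-(y'+sz')|.\tag{5.8}
$$
So the points $y\in Y$ for which $V_y^s$ meets a given ball of radius $\delta$ form a set of diameter at most $2\delta/(1-s)$. As $Y$ lies on a Lipschitz graph, the measure
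$$
\sigma(B):=\int_Y\mathcal H^{n-1}(B\cap V^s_y)\,d\mathcal H^1(y)
$$
gives this ball mass at most $C_s\delta^n$. Hence
$$
\sigma\le C_s\mathcal L^n.\tag{5.9}
$$

We apply (5.7) and (5.9) to the compact set $K=\bigcup_{y\in Y}(V_y^s\setminus B_\delta(y))$ and obtain
$$
\int_Y\int_{V^s_y\setminus B_\delta(y)}\big(|\nabla P_i|+|P_i-\mathbf 1_{A_i}|\big)\,d\mathcal H^{n-1}\,d\mathcal H^1(y)\to0 .
$$
Along a subsequence the inner integral tends to zero for a.e. $y$. Now let $s\to1$ and $\delta\to0$ along sequences. For a.e. $y\in Y$, we conclude that each connected component of $(\operatorname{relint}V_y)\setminus\{y\}$ lies in a single $A_i$, up to an $\mathcal H^{n-1}$-null set. The corresponding strand contains $Y$.

There is one such component if $n\ge3$, and there are two if $n=2$. After replacing $Y$ by a compact subset of positive length and relabeling, we have $Y\subset\gamma(I_1)\cap\gamma(I_2)$, and one of the following holds up to $\mathcal H^{n-1}$-null sets:

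- **(a)** $V_y\subset A_1$ for every $y\in Y$;
- **(b)** $n=2$ and, for every $y\in Y$, the part of $V_y$ above $y$ lies in $A_1$ and the part below $y$ lies in $A_2$.

*Step 4. Case (a) is impossible.* The reason is that one strand cannot hide another from all sides. Let $J:=I_1\cap\gamma^{-1}(Y)$. By the maximal inequality and the bound on $\int|\gamma_j''|$, there is $\Lambda$ such that each of the sets
$$
J_j:=\{t\in J:\ |\gamma_j'(t')-\gamma_j'(t)|\le\Lambda|t'-t|\text{ for all }t'\in I_1\}
$$
has measure at least $|J|/2$. Decrease $\rho$ so that $8\rho\Lambda\le L^2$ and the closed $2\rho$-neighborhood $K$ of $Y$ lies in $U$. For $t\in J_j$, $t'\in I_1$, and $z\perp\gamma_j'(t)$ with $|z|\le2\rho$, we have
$$
|\gamma_j(t)+z-\gamma_j(t')|^2\ge|z|^2+\Big(\frac{L^2}2-\Lambda|z|\Big)|t'-t|^2\ge|z|^2+\frac{L^2}4|t'-t|^2.\tag{5.10}
$$

Consider the normal annuli and the measures
$$
N_j(t):=\{\gamma_j(t)+z:\ z\perp\gamma'_j(t),\ \rho/2\le|z|\le\rho\},\qquad
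\sigma_j(B):=\int_{J_j}\mathcal H^{n-1}(B\cap N_j(t))\,dt .
$$
For large $j$ the measure $\sigma_j$ is supported in $K$. By (5.10), we may use (5.8) for the compact set $\gamma_j(I_1)$ with $s=1/2$. As in (5.9), this gives $\sigma_j\le C\mathcal L^n$.

We may thus assume that the densities of $\sigma_j$ converge weakly$^*$ in $L^\infty$ to the density of a measure $\sigma_\infty$. Since $\gamma_j'\to\gamma'$ a.e., testing with continuous functions shows that $\sigma_\infty$ is dominated by the analogous measure built from $\gamma$ and $J$. The latter is concentrated on $A_1$, by (a) and (5.1). Therefore
$$
\int(1-P_1)\,d\sigma_j=\sigma_j(K\setminus A_1)+o(1)\to\sigma_\infty(K\setminus A_1)=0.\tag{5.11}
$$

We now bound the same integral from below. Let $t\in J_j$ and $x=\gamma_j(t)+z\in N_j(t)$. Put $r_0:=\sqrt{|z|^2+\varepsilon^2}$ and $Z_i:=\int_{I_i}e^{-r(x,t')/\varepsilon}dt'$. By (5.10), $r(x,t')\ge r_0+c|t'-t|^2$ on $I_1$, so
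$$
Z_1\le C\sqrt\varepsilon\,e^{-r_0/\varepsilon}.
$$
The second strand passes at distance $o(1)$ from $\gamma_j(t)$, uniformly in $t\in J$, and it is transversal to the hyperplane containing $N_j(t)$. Hence there is an interval $I\subset I_2$ of length $\sqrt\varepsilon$, independent of $z$, with the following property. For $t'\in I$, the component of $\gamma_j(t')-\gamma_j(t)$ along $\gamma_j'(t)$ has size at most $C\sqrt\varepsilon$, and its normal component $g(t')$ satisfies $|g(t')|\le\rho/2$.

Let $\phi(z)\in[0,1]$ be the proportion of those $t'\in I$ for which $z\cdot g(t')\ge|z||g(t')|/2$. For such $t'$ we have $|z-g(t')|\le|z|$, and so $r(x,t')\le r_0+C\varepsilon$. It follows that $Z_2\ge c\,\phi(z)\sqrt\varepsilon\,e^{-r_0/\varepsilon}$, and
$$
1-P_1(x)\ge\frac{Z_2}{Z_1+Z_2}\ge c\,\phi(z).
$$
For each $t'$, the condition on $z$ holds on at least a fixed fraction of the annulus, depending only on $n$. By Fubini's theorem the mean of $\phi$ over the annulus is at least this fraction. Thus $\int(1-P_1)\,d\sigma_j\ge c$, contrary to (5.11).

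*Step 5. Case (b) is impossible.* Here the reason is that coinciding strands have the same curvature, while they are pulled in opposite directions.

Let $\mathbf n(y)$ be the upward unit normal at $y\in Y$. The first inequality in (5.8), with $(z,z')=\pm\rho(\mathbf n(y),\mathbf n(y'))$, gives
$$
|(y-y')\cdot(\mathbf n(y)-\mathbf n(y'))|\le|y-y'|^2/\rho .
$$
Both vectors in this product are nearly horizontal, so $\mathbf n$ is Lipschitz on $Y$. The map $(y,s)\mapsto y+s\mathbf n(y)$ therefore sends null sets to null sets.

Let $Y'\subset Y$ be a Borel set of positive length. By (b), up to Lebesgue null sets, $\pi^{-1}(Y')\cap A_1$ is the union of the upper parts of the fibers over $Y'$, and $\pi^{-1}(Y')\cap A_2$ is the union of their lower parts. Both sets have positive area by (5.9). Hence
$$
\int_{\pi^{-1}(Y')\cap A_1}\partial_2d\,dx>0>\int_{\pi^{-1}(Y')\cap A_2}\partial_2d\,dx.\tag{5.12}
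$$

Let $\tau_i$ be the unit tangent of $\gamma(I_i)$, oriented to the right and viewed as a $BV$ function of the abscissa. We identify subsets of $Y$ with their projections to the first axis. Since $I_i$ is closed and $P_i\to\mathbf 1_{A_i}$ a.e. in $U$, we have $\Pi(A_i\times(\mathbb T\setminus I_i))=0$. Thus (4.2) reads
$$
-\lambda\,\tau_i'(Y')=\int_{\pi^{-1}(Y')\cap A_i}\nabla d\,dx,\qquad i=1,2 .
$$
But $\tau_1=\tau_2$ on $Y$, so the absolutely continuous parts of the measures $\tau_1'$ and $\tau_2'$ agree on $Y$. Let $Y'$ be obtained from $Y$ by removing a null set which carries their singular parts. Then $\tau_1'(Y')=\tau_2'(Y')$, contrary to (5.12). ∎

*Proof of Theorem 2.2.* Fix $q$, and let $\gamma_j$ be critical points given by Proposition 3.1 for a sequence $\varepsilon_j\to0$. They satisfy (4.1). Let $\Sigma$ be a limit as in Proposition 4.1.

Suppose that $\mathcal H^1(\Sigma)<L$. Choose $nq+1$ essential points, and radii $R$ so small that the closed balls of radius $2R$ around them are disjoint. Proposition 5.1 provides at each point a variation $\xi_j^l$, $l=0,\dots,nq$, with $Q_j(\xi_j^l,\xi_j^l)\to-\infty$. By Proposition 4.2 the numbers $Q_j(\xi_j^l,\xi_j^{l'})$ with $l\ne l'$ are bounded. So the matrix $(Q_j(\xi_j^l,\xi_j^{l'}))$ is negative definite for large $j$, contrary to the index bound.

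Thus $\mathcal H^1(\Sigma)=L$, and $\Sigma$ is a closed stationary curve of finite total curvature with
$$
a_q\le\mathcal F(\Sigma)\le b_q<m .
$$
Since $a_q\to m$, a suitable sequence of values of $q$ gives the assertion. ∎

## 6. Examples with many loops

Proposition 5.1 also applies to minimizers in a symmetry class. We use it to show that the number of loops of a stationary set is not controlled by $\Omega$ and $\lambda$.

**Proposition 6.1.** *Let $\Omega$ be the unit disc and $\lambda<1/4$. For every prime $q\ge5$ there is a closed stationary curve whose complement has at least $q$ bounded components.*

*Proof.* Let $\Theta$ be the rotation by $4\pi/q$, and put $(T\gamma)(t):=\Theta^{-1}\gamma(t+1/q)$. The isometry $T$ of $H^1$ has order $q$ and preserves $\mathcal F_\varepsilon$.

The circle of radius $s$ about the origin, run twice, is fixed by $T$ and satisfies $D(\gamma)+\lambda\|\gamma'\|=D_0-\pi(1-4\lambda)s+o(s)$. Hence, for small $\varepsilon_j\to0$, minimizers $\gamma_j$ of $\mathcal F_{\varepsilon_j}$ among the curves fixed by $T$ satisfy (4.1). They exist by the direct method. They are critical points in $H^1$, because the gradient at $\gamma_j$ is also fixed by $T$. Let $\gamma$ and $\Sigma$ be given by Proposition 4.1.

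If $\mathcal H^1(\Sigma)<L$, take an essential point different from the origin, a small $R$, and variations $\xi_j$ from Proposition 5.1 with $Q_j(\xi_j,\xi_j)\to-\infty$. For $\eta_j:=\sum_{l=0}^{q-1}T^l\xi_j$, minimality and Proposition 4.2 give
$$
0\le Q_j(\eta_j,\eta_j)=q\,Q_j(\xi_j,\xi_j)+O(1),
$$
a contradiction. So $\Sigma$ is a closed stationary curve, invariant under $\Theta$. It contains a loop, so its complement has a bounded component.

Suppose that there is only one bounded component $O$ and that it contains the origin. By the symmetry, the winding number $k$ of $\gamma$ about the origin is congruent to $2$ modulo $q$, so $|k|\ge2$. The winding number function is then $k\mathbf 1_O$. By Green's formula the total variation measure of its gradient is at most $\mathcal H^1$ restricted to $\Sigma$, because $\gamma$ covers almost every point of $\Sigma$ once. This is incompatible with a jump of size $|k|\ge 2$ across the reduced boundary of $O$.

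Therefore some bounded component $O$ does not contain the origin. It is simply connected, since $\Sigma$ is connected. If $\Theta O=O$, a path in $O$ from a point $x$ to $\Theta x$, followed by its rotated copies, would form a closed curve in $O$ with nonzero winding number about the origin. This is impossible. As $q$ is prime, the components $O,\Theta O,\dots,\Theta^{q-1}O$ are all distinct. ∎

**Remark 6.2.** We have identified the exact existence threshold only for balls. For other convex domains our results do not cover the range $\lambda_\Omega\le\lambda<|\Omega|/4$. Also, Theorem 2.2 asserts only the convergence of the energies. We do not prove that the curves $\Sigma_k$ themselves converge to an optimal path.
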